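# CERTIFY WITHIN A CONSTANT: SAMPLE COMPLEXITY AT EVERY ORDER OF INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many binary outcomes are needed to certify that a rate lies in a tolerance region when the outcomes are only known to be $r$-wise independent? Earlier work computed this number for four contracts and found its order of growth at fixed even $r$. We determine it up to an additive constant for every contract, with a constant that depends on neither the order $r$ nor the error level $\alpha$. The answer is given by a binomial expectation of explicit Krawtchouk kernels, and a companion formula covers deterministic rules. At fixed order, even or odd, we obtain closed forms with bounded error. They identify the saving from an odd moment and the price of forbidding randomisation. For growing order we find a sharp threshold at $r=\lambda^\star\log(1/\alpha)$. Above it, limited independence costs a bounded number of extra observations. Below it, the cost is at least a fixed fraction of the sample.

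## 1 INTRODUCTION

An evaluator who must confirm an alarm rate or a referral rate first has to decide how many cases to collect. With independent cases this is a binomial power calculation. If only sets of $r$ cases are known to be independent, the test must withstand every count distribution with the right first $r$ moments, at every unacceptable rate.

Anonymous (2027) formulated this problem and defined its minimum sample size $N_r^\star$. Their Theorem 2 and Table 1 give $N_r^\star$, by computer-generated certificates, for four contracts at orders two to five and under independence. For general contracts, their Proposition 4 shows that $N^\star_{2k}=\Theta(\alpha^{-1/k})$ at fixed $k$, with unmatched constants, and places each odd order between its even neighbours. The small savings at odd orders and the cost of deterministic rules are reported there as numerical findings.

Our first main result gives $N_r^\star$ within an additive constant, simultaneously for all orders and all levels. It starts from a simple obstruction: if some null law puts mass $w_t$ on a count $t$, a valid rule certifies there with probability at most $\alpha/w_t$. We show that this is the only obstruction, up to a bounded number of observations, and we evaluate the largest such mass accurately enough to preserve that precision.

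Our second main result solves the resulting formula. For the primary contract of Anonymous (2027), for instance, the pairwise requirement $\Theta(1/\alpha)$ becomes
$$\frac{83.25}{\alpha}-191\;\le\;N_2^\star\;\le\;\frac{83.25}{\alpha}-185$$
for all sufficiently small $\alpha$.

Our contributions are as follows.

- We determine the randomised and deterministic sample complexities up to an additive constant, uniformly in $r$ and $\alpha$ (Theorem 1).
- We give closed forms with bounded error at every fixed order (Theorem 2).
- We locate the order at which limited independence becomes as useful as full independence (Theorem 3).
- We show that validity over the whole null, and the restriction of deterministic rules to intervals, each cost a bounded number of observations (Corollary 1).

## 2 CERTIFICATION AND THE LARGEST ATOM

### 2.1 THE CONTRACT

Throughout, $0<L<p_0<U<1$ and $\rho\in(0,1)$ are fixed, while $\alpha\in(0,1)$ and $r\in\{2,3,\dots,\infty\}$ vary. Write $b_{N,q}$ for the law $\mathrm{Bin}(N,q)$ and $T_N$ for a variable with law $b_{N,p_0}$. Let $\Pi_{N,r}(q)$ be the set of laws on $\{0,\dots,N\}$ whose moments through order $r$ equal those of $b_{N,q}$. These are the count laws of $r$-wise independent $\mathrm{Bern}(q)$ outcomes.

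A rule $\phi:\{0,\dots,N\}\to[0,1]$ is *valid* if $\sum_t\phi(t)w_t\le\alpha$ whenever $w\in\Pi_{N,r}(p)$ and $p\notin(L,U)$. Its *retention* is $\mathbb E\phi(T_N)$. Let $N_r^\star$ be the least $N$ admitting a valid rule with retention at least $\rho$. Define $N_r^{\det}$ in the same way for rules with values in $\{0,1\}$.

By Lemma 1 of Anonymous (2027), allowing randomised rules to see the whole outcome vector does not change $N_r^\star$. We use two further facts from that paper.

- **Monotonicity** (their Theorem 1(c)). If the randomised problem is feasible at $N$, it is feasible at $N+1$.
- **Coupling** (the proof of their Proposition 5). A nondecreasing function with mean at most $\alpha$ throughout $\Pi_{N,r}(L)$ has mean at most $\alpha$ throughout $\Pi_{N,r}(p)$ for all $p\le L$. One sees this by turning zeros into ones independently. The mirror statement holds at $U$.

### 2.2 THE ATOM BOUND

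Put
$$M^q_{N,r}(t)=\Big(\max_{w\in\Pi_{N,r}(q)}w_t\Big)^{-1},\qquad M_{N,r}=\min\{M^L_{N,r},M^U_{N,r}\}.$$
Let $\sigma(u)=\min\{1,u\}$ for randomised rules and $\sigma(u)=\mathbf 1\{u\ge1\}$ for deterministic rules. Any rule that has error at most $\alpha$ at $L$ and $U$ satisfies
$$\phi(t)\le\sigma\big(\alpha M_{N,r}(t)\big)\quad\text{for all }t.\tag{1}$$

### 2.3 AN EXPLICIT ENVELOPE

For $q\in(0,1)$ let $v=q(1-q)$ and $\chi_\xi=(\xi-q)/\sqrt v$, where $\xi\in\{0,1\}$. The Krawtchouk polynomials $P_{N,j}$, orthonormal for $b_{N,q}$, and their kernel are given by
$$\sum_{j=0}^N\binom Nj^{1/2}P_{N,j}(t)z^j=(1+\chi_1z)^t(1+\chi_0z)^{N-t},\qquad K^q_{N,k}(t)=\sum_{j=0}^kP_{N,j}(t)^2 .$$
With $(t)_i$ the falling factorial, define
$$\Lambda^L_{N,r}(t)=\max_{i+2k\le r}\ \frac{(t)_i}{(N)_iL^i}\,K^L_{N-i,k}(t-i),\tag{2}$$
where $0\le i\le t$ and $0\le k\le N-i$. Define $\Lambda^U_{N,r}(t)$ by replacing $(t,L)$ with $(N-t,1-U)$, and let $\Lambda_{N,r}$ be the smaller of the two.

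The polynomial $u\mapsto(u)_i\{\sum_{j\le k}P_{N-i,j}(t-i)P_{N-i,j}(u-i)\}^2$ is nonnegative at all counts and has degree at most $r$. Its value at $t$ divided by its binomial mean is the term in (2). Hence, for $q\in\{L,U\}$,
$$\Lambda^q_{N,r}\le M^q_{N,r}\le1/b_{N,q}.\tag{3}$$

## 3 SAMPLE COMPLEXITY UP TO AN ADDITIVE CONSTANT

**Theorem 1** (All orders and all levels). *Let*
$$\widehat N_r=\min\big\{N:\mathbb E\min\{1,\alpha\Lambda_{N,r}(T_N)\}\ge\rho\big\},$$
$$\widehat N_r^{\det}=\min\big\{N:\mathbb P\big(\alpha\Lambda_{N,r}(T_N)\ge1\big)\ge\rho\big\}.$$
*There is a constant $C=C(L,U,p_0,\rho)$ such that, for every $r\in\{2,3,\dots,\infty\}$ and every $\alpha\in(0,1)$,*
$$|N_r^\star-\widehat N_r|\le C,\qquad|N_r^{\det}-\widehat N_r^{\det}|\le C.$$

The proof works at the scale $h=\min\{r,N\}/N$. Near $Np_0$, the envelope $\Lambda$ equals $M$ within a factor $e^{O(h)}$. A valid rule matches the retention allowed by (1) after the level is changed by another such factor. Finally, each extra observation gains a factor $e^{ch}$, so boundedly many observations repay both losses (Appendices A to C).

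**Fixed order.** Write $r=2k+i$ with $i\in\{0,1\}$. For $q\in\{L,U\}$ set
$$\beta_q=\frac{q(1-q)}{(p_0-q)^2},\qquad\omega_L=\frac L{p_0},\qquad\omega_U=\frac{1-U}{1-p_0},\qquad A_q=\beta_q\,(k!\,\omega_q^{\,i})^{1/k}.$$
Let $A=\max\{A_L,A_U\}$, and call $q$ *binding* if $A_q=A$. Put $n_\alpha=A(\rho/\alpha)^{1/k}$, $\bar n_\alpha=A\alpha^{-1/k}$ and
$$s_L=\sqrt{p_0(1-p_0)}\Big(\frac2{p_0-L}+\frac i{kp_0}\Big),\qquad s_U=\sqrt{p_0(1-p_0)}\Big(\frac2{U-p_0}+\frac i{k(1-p_0)}\Big).$$

**Theorem 2** (Closed forms). *Fix a finite $r\ge2$ and let $\alpha\to0$.*

*(a) If only $q$ is binding, then*
$$-\frac1{4q(1-q)}-o(1)\le N_r^\star-(n_\alpha-c_q)\le1+o(1),$$
*where*
$$c_q=(k+1)\beta_q+k\,\frac{1-2q}{p_0-q}-\frac{3k-1}2-i.$$

*(b) If both boundaries are binding, then $N_r^\star=n_\alpha+(s_L+s_U)\sqrt{n_\alpha/(2\pi)}+O(1)$.*

*(c) $N_r^{\det}=\bar n_\alpha+\zeta\sqrt{\bar n_\alpha}+O(1)$. With $\Phi$ the standard normal distribution function, $\zeta$ solves $\Phi(\zeta/s_q)=\rho$ in case (a) and $\Phi(\zeta/s_L)+\Phi(\zeta/s_U)-1=\rho$ in case (b).*

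In particular,
$$\frac{N^\star_{2k+1}}{N^\star_{2k}}\to\frac{\max_q\beta_q\omega_q^{1/k}}{\max_q\beta_q}\in(0,1),\qquad\frac{N_r^{\det}}{N_r^\star}\to\rho^{-1/k}.\tag{4}$$
An odd moment therefore never changes the exponent, and it always lowers the leading constant. The saving need not be small. For $p_0=1/2$ and $U=1-L$, the first limit is $(2L)^{1/k}$.

**Growing order.** Let $D(x\|q)$ denote binary relative entropy. For $q<x<1$ define
$$\kappa_q(x)=\big(\sqrt{x(1-q)}-\sqrt{q(1-x)}\big)^2,$$
$$I_q(\kappa,x)=2\int_0^{\min\{\kappa,\kappa_q(x)\}}\operatorname{arcosh}\frac{x-q-(1-2q)s}{2\sqrt{q(1-q)s(1-s)}}\,ds .$$
Let $\theta_L=2\kappa_L(p_0)$ if $\kappa_L(p_0)\le L$, and $\theta_L=(p_0-2L)/(1-2L)$ otherwise. For $\theta\in[0,1]$, let $\iota=(\min\{\theta,\theta_L\}-2L)/(1-2L)$ when $\min\{\theta,\theta_L\}>2L$, and $\iota=0$ otherwise. Set
$$x'=\frac{p_0-\iota}{1-\iota},\qquad\kappa'=\frac{\theta-\iota}{2(1-\iota)},\qquad J_L(\theta)=D(p_0\|L)-(1-\iota)\big\{D(x'\|L)-I_L(\kappa',x')\big\}.\tag{5}$$
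Define $\theta_U$ and $J_U$ by replacing $(p_0,L)$ with $(1-p_0,1-U)$. Each $J_q$ is continuous, increases strictly from $0$ to $D(p_0\|q)$ on $[0,\theta_q]$, and is constant afterwards (Appendix B). Finally put
$$D=\min_{q\in\{L,U\}}D(p_0\|q),\qquad\theta^\star=\min\{\theta:J_L(\theta)\ge D,\ J_U(\theta)\ge D\},\qquad\lambda^\star=\theta^\star/D.$$

**Theorem 3** (Independence threshold). *Let $\alpha\to0$ and $r/\log(1/\alpha)\to\lambda\in[0,\infty]$.*

*(a) If $\lambda=0$, then $N_r^\star/n_\alpha\to1$.*

*(b) If $\lambda<\lambda^\star$, then $\liminf N_r^\star/N_\infty^\star>1$.*

*(c) If $\lambda>\lambda^\star$, then $N_\infty^\star\le N_r^\star\le N_r^{\det}\le N_\infty^\star+O(1)$.*

Theorems 2 and 3 are proved in Appendix D.

## 4 BOUNDARY CALIBRATION AND INTERVAL GATES

Anonymous (2027) exhibit rules that control error at $L$ and $U$ but fail elsewhere in the null. In their sixteen computed cases, repairing this needs no extra observations. They also report numerical evidence that little is lost by restricting deterministic rules to *half-line gates*. These are intervals $[t_1,t_2]$ with $w([t_1,N])\le\alpha$ on $\Pi_{N,r}(L)$ and $w([0,t_2])\le\alpha$ on $\Pi_{N,r}(U)$, and they are valid by coupling. Both findings hold in general up to a constant.

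**Corollary 1** (Bounded cost of simple rules). *There is $C=C(L,U,p_0,\rho)$ with the following property for all $r$ and $\alpha$. Suppose a rule on $N$ outcomes has retention at least $\rho$ and worst case error at most $\alpha$ at the two rates $L$ and $U$. Then, for some $N'\le N+C$, there is a rule on $N'$ outcomes that is valid on the whole null, has retention at least $\rho$, and certifies only when $L<t/N'<U$. If the given rule is deterministic, the new rule can be a half-line gate.*

## 5 APPLICATION TO THE PRIMARY CONTRACT

Take $(L,U,p_0,\rho)=(0.025,0.075,0.05,0.75)$. Then $\beta_L=39$, $\beta_U=111$ and $\omega_U=37/38$, and only $U$ is binding at each order. For fixed $r=2k+i$ and sufficiently small $\alpha$, Theorem 2 gives
$$N_r^\star=111\Big(\frac{3\,k!\,(37/38)^i}{4\alpha}\Big)^{1/k}-75.5k-111.5-i+\varepsilon,\qquad-3.61\le\varepsilon\le1.01 .$$
This leaves at most five candidate integers. Table 1 compares the odd order limits with the certified values.

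Table 1: Ratios of the sample sizes certified by Anonymous (2027), and their limits from (4). The level is $0.01$ except in the second row.

| Contract | $N_3^\star/N_2^\star$ | Limit | $N_5^\star/N_4^\star$ | Limit |
|---|---|---|---|---|
| primary | 0.9737 | 0.9737 | 0.9868 | 0.9868 |
| $\alpha=0.05$ | 0.9642 | 0.9737 | 0.9922 | 0.9868 |
| region $(0.03,0.07)$ | 0.9779 | 0.9789 | 0.9853 | 0.9894 |
| region $(0.02,0.08)$ | 0.9686 | 0.9684 | 0.9890 | 0.9841 |

For the threshold, $D=D(p_0\|U)\approx0.005062$ and $\theta_U\approx0.005381$, while $D(p_0\|L)\approx0.009981$ and $\theta_L\approx0.008893$. Here $\iota=0$ and the integrand defining $J_L$ decreases. Thus $J_L(\theta_U)\ge D(p_0\|L)\,\theta_U/\theta_L>D$, and $\lambda^\star=\theta_U/D\approx1.063$.

## 6 RELATED WORK

**Certification and robust tests.** The contract, its reduction to count laws and the certified sample sizes are due to Anonymous (2027). Magesh et al. (2022) study minimax tests under moment constraints. Truncated expectations like the one in Theorem 1 are familiar from finite blocklength information theory (Polyanskiy et al., 2010).

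**Moment problems and limited independence.** Benjamini et al. (2012) introduced Krawtchouk kernels and the Chebyshev–Markov–Stieltjes inequalities to the study of $r$-wise independent counts. Our Lemma 3 combines the threshold in their Theorem 27 with their device of removing a root at zero. Peled et al. (2011) bound the largest atom at the count $N$ by comparing the paired roots of optimal polynomials (Prékopa, 1988) with double roots. We follow that strategy. Their comparison loses a factor that grows with $r$, whereas Theorem 1 needs a loss of $e^{O(r/N)}$ at interior counts. Berend et al. (2026) give exact values of the atom at $N$ for rates near zero and one. Li (2026) uses the Christoffel function to quantify the mass that can hide behind given moments in robust learning.

**Tail bounds.** The falling factorials in (2) are the majorants of Schmidt et al. (1995), whose results show that order proportional to $\log(1/\alpha)$ suffices for Chernoff bounds. Bun & Steinke (2015) and Derksen et al. (2024) prove converses for unbiased bits, with a slack exponential in $r$ in the far tail. Such a slack corresponds to a constant factor in sample size.

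**Orthogonal polynomials.** Lemma 1 adapts three known methods: ratio asymptotics for slowly varying recurrences (Kuijlaars & Van Assche, 1999), weak limits computed from the Jacobi matrix (Simon, 2004), and limiting recurrences without square-summable solutions (Breuer et al., 2010). We prove the versions we need.

## 7 LIMITATIONS AND CONCLUSION

The constant in Theorem 1 comes from a compactness argument, and we give no numerical value for it. Exact certificates remain the way to establish a particular integer at a particular level. The closed forms of Theorem 2 can also be slow to take hold, because they assume that the cap at one in $\min\{1,\alpha\Lambda\}$ is rarely active. At $\alpha=0.01$, the expression $n_\alpha-c_U$ gives 8,138 against the certified 8,173 at order two, but 1,097 against 1,518 at order four. Our deterministic results concern rules based on the count. Corollary 1 bounds sample sizes and does not settle the exact boundary reduction conjectured by Anonymous (2027).

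Within these limits, one quantity governs certification from pairwise to full independence: the largest mass that a null law can place on a single typical count.

## A KRAWTCHOUK KERNELS

Fix $q$, drop it from the notation, and write $P_j=P_{N,j}$. We use the classical duality $b_N(t)P_j(t)^2=b_N(j)P_t(j)^2$ and the recurrence
$$\{t-Nq-(1-2q)j\}P_j(t)=a_{j+1}P_{j+1}(t)+a_jP_{j-1}(t),\qquad a_j=\sqrt{vj(N+1-j)}.\tag{6}$$
Duality gives $b_NK_{N,k}\le1$. By Cauchy–Schwarz, $R(t)^2\le K_{N,k}(t)\|R\|^2$ when $\deg R\le k$, where the norm is that of $L^2(b_N)$. The generating function gives
$$P_{N+1,j}(t+\xi)=u_jP_j(t)+z_jP_{j-1}(t),\qquad u_j=\sqrt{1-\tfrac j{N+1}},\quad z_j=\chi_\xi\sqrt{\tfrac j{N+1}}.\tag{7}$$

**Lemma 1** (Local growth). *Let $N\to\infty$, $t/N\to x\in(q,1)$, $k\ge1$ and $k/N\to\kappa\in[0,1)$. Write $\kappa_*=\kappa_q(x)$.*

*(a) There are $\gamma_0<\gamma_1$, depending only on $(q,x,\kappa)$, with $x\gamma_1+(1-x)\gamma_0>0$ and*
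$$\log\frac{K_{N+1,k}(t+\xi)}{K_{N,k}(t)}=\frac kN\{\gamma_\xi+o(1)\},\qquad\xi\in\{0,1\}.$$

*(b) If $\kappa=0$, then for large $N$ the polynomials $P_0,\dots,P_k$ are positive and nondecreasing on $[t,\infty)$. Uniformly in $1\le j\le k$,*
$$P_{j-1}(t)/P_j(t)=(1+o(1))\sqrt{vj/N}\,/(x-q).$$
*In particular, $K_{N,k-1}(t)=O(k/N)P_k(t)^2$.*

*(c) If $\kappa>\kappa_*$, then $b_N(t)K_{N,k}(t)$ has a positive limit depending only on $(q,x,\kappa)$.*

*(d) $N^{-1}\log K_{N,k}(t)\to I_q(\kappa,x)$, and $I_q(\kappa_*,x)=D(x\|q)$.*

**Proof.** Put $d(s)=x-q-(1-2q)s$ and $\nu(s)=vs(1-s)$. The monic quadratic $d^2-4\nu$ has roots $(\sqrt{x(1-q)}\pm\sqrt{q(1-x)})^2$. Since $d(0)>0$, we have $d>2\sqrt\nu$ on $[0,\kappa_*)$, with equality at $\kappa_*$. Note also that $\kappa_*<1-q$.

*The case $\kappa<\kappa_*$.* Fix $s_1\in(\kappa,\kappa_*)$. On $[0,s_1]$ the function $Y=(d+\sqrt{d^2-4\nu})/2$ is continuous and positive, with $Y=d-\nu/Y$ and $\sup\nu/Y^2<1$. Let $y_j=a_jP_j(t)/(NP_{j-1}(t))$. By (6),
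$$y_1=\frac tN-q,\qquad y_{j+1}=\frac tN-q-(1-2q)\frac jN-\frac{a_j^2}{N^2y_j}.\tag{8}$$
For small $\eta>0$ we have $\vartheta:=\sup\nu/\{Y(Y-\eta)\}<1$. If $|y_j-Y(j/N)|\le\eta$, then (8) gives $|y_{j+1}-Y((j+1)/N)|\le\vartheta\eta+o(1)\le\eta$, with an $o(1)$ that is uniform in $j$. Induction therefore yields
$$\max_{1\le j\le k}|y_j-Y(j/N)|\to0 .$$

Since $P_{j-1}(t)/P_j(t)=a_j/(Ny_j)$, this proves the ratio estimate in (b). By (8) and induction, each $y_j$ stays positive and increases when $t$ is increased, which proves the rest of (b).

For every $\kappa<\kappa_*$ these ratios are bounded by a constant below one. So the weights $\mu_j=P_j(t)^2/K_{N,k}(t)$ decay geometrically as $j$ decreases from $k$. It follows that $\log K_{N,k}(t)=2\sum_{j=1}^k\log(Ny_j/a_j)+O(1)$. This is a Riemann sum for $2\log(Y/\sqrt\nu)=2\operatorname{arcosh}\{d/(2\sqrt\nu)\}$, whose logarithmic singularity at zero is handled by Stirling's formula. This gives the limit in (d).

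By (7), the ratio in (a) equals $\sum_{j\le k}\mu_jG_j$, where $G_0=1$ and
$$G_j=\Big(1-\frac j{N+1}\Big)\Big(1+\frac{j(\xi-q)}{Ny_j}\Big)^2 .$$
If $\kappa=0$, then $\mu_k\to1$ and $G_j-1=O(k/N)$. Hence (a) holds with $\gamma_\xi=2(\xi-q)/(x-q)-1$, for which $x\gamma_1+(1-x)\gamma_0=1$.

If $\kappa>0$, the ratio tends to $(1-\kappa)F_\xi^2$, where $F_\xi=1+(\xi-q)\kappa/Y(\kappa)$. Because $\kappa<1-q$, we have $Y(\kappa)>\sqrt{\nu(\kappa)}>q\kappa$, so $F_1>F_0>0$. The equation $Y=d-\nu/Y$ rearranges to
$$x/F_1+(1-x)/F_0=1-\kappa .$$
Jensen's inequality gives $x\log F_1+(1-x)\log F_0\ge-\log(1-\kappa)$. Thus $\kappa\{x\gamma_1+(1-x)\gamma_0\}\ge-\log(1-\kappa)>0$.

*The case $\kappa\ge\kappa_*$.* We first show that
$$P_k(t)^2+P_{k+1}(t)^2=o\big(K_{N,k}(t)\big).\tag{9}$$

Suppose $\kappa>\kappa_*$. Let $X$ have mass $b_N(j)P_t(j)^2$ at $j$. By duality, $b_N(t)K_{N,k}(t)=\mathbb P(X\le k)$. The $l$-th moment of $X$ is the $(t,t)$ entry of the $l$-th power of the Jacobi matrix in (6). After division by $N$, the entries near row $t$ tend to $q+(1-2q)x$ on the diagonal and $\sqrt{vx(1-x)}$ beside it. By the method of moments, $X/N$ converges in law to
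$$q+(1-2q)x+2\sqrt{vx(1-x)}\cos\Theta,$$
with $\Theta$ uniform on $[0,\pi]$. This law has no atoms and its left endpoint is $\kappa_*$. That proves (c) and (9).

Suppose $\kappa=\kappa_*$. Put $f_l=P_{k+1-l}(t)/\{P_k(t)^2+P_{k+1}(t)^2\}^{1/2}$. Along any subsequence on which $(f_0,f_1)$ converges, (6) and $d(\kappa_*)=2\sqrt{\nu(\kappa_*)}$ show that every $f_l$ converges. The limit is a nonzero solution of $f_{l+1}+f_{l-1}=2f_l$, so it is affine and not square summable. Fatou's lemma gives (9).

Next, (6) and the identity $\chi_\xi^2=1+(1-2q)\chi_\xi/\sqrt v$ give, at the point $t$,
$$(u_j^2+z_{j+1}^2)P_j+u_jz_jP_{j-1}+u_{j+1}z_{j+1}P_{j+1}=\frac{b_N(t)}{b_{N+1}(t+\xi)}P_j .$$
Multiply by $P_j$, sum over $j\le k$, and compare with the sum of the squares of (7). The result is
$$K_{N+1,k}(t+\xi)=\frac{b_N(t)}{b_{N+1}(t+\xi)}K_{N,k}(t)-z_{k+1}^2P_k^2-u_{k+1}z_{k+1}P_kP_{k+1}.$$
By (9), the ratio in (a) tends to $x/q$ for $\xi=1$ and to $(1-x)/(1-q)$ for $\xi=0$. Since $x>q$ and $D(x\|q)>0$, this proves (a).

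Finally, for $\kappa>\kappa_*$, part (c) gives $N^{-1}\log K_{N,k}(t)\to D(x\|q)$. For $j/N$ near $\kappa_*$, (6) gives $K_{N,j}(t)\le K_{N,j+1}(t)\le CK_{N,j}(t)$. The limits on the two sides of $\kappa_*$ therefore join continuously, which completes (d). □

The lemma holds along every admissible sequence, so its conclusions are uniform over windows of counts of width $o(N)$. By (a), bounded shifts of $N$ and $t$ change $K_{N,k}(t)$ by a factor $e^{O(k/N)}$.

## B LARGEST ATOMS ON THE LATTICE

For $r\le N$, linear programming duality gives
$$M^q_{N,r}(t)=\max\{\pi(t):\deg\pi\le r,\ \pi\ge0\text{ on }\{0,\dots,N\},\ \mathbb E\pi(X)=1\},\qquad X\sim b_{N,q}.\tag{10}$$
A vertex of this polytope vanishes at $r$ distinct counts, so all its roots are simple. By nonnegativity, a maximal run of consecutive roots that contains neither $0$ nor $N$ has even length. Pairing consecutive roots, we find a maximiser that is a positive multiple of
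$$u^{j_0}(N-u)^{j_1}R(u-j_0)R(u-j_0+1),\qquad j_0,j_1\in\{0,1\},\quad j_0+j_1+2\deg R=r.$$
With $\widetilde X\sim b_{N-j_0-j_1,q}$, it follows that
$$M^q_{N,r}(t)=\frac{t^{j_0}(N-t)^{j_1}}{(N)_{j_0+j_1}q^{j_0}(1-q)^{j_1}}\cdot\frac{R(t-j_0)R(t-j_0+1)}{\mathbb E[R(\widetilde X)R(\widetilde X+1)]}.\tag{11}$$

**Lemma 2** (Paired roots). *Let $\deg R\le\ell\le N$, $s=\ell/(N+1)$, $R_+=R(\cdot+1)$ and $S=(R+R_+)/2$. With expectations and norms under $b_{N,q}$,*
$$2\,\mathbb E[RR_+]\ge\Big(1-\frac sq\Big)\|R\|^2+\Big(1-\frac s{1-q}\Big)\|R_+\|^2.\tag{12}$$
*As $s\to0$, uniformly in $R$,*
$$\mathbb E[RR_+]\ge\Big(1-\frac{(1+o(1))s}{4v}\Big)\|S\|^2.\tag{13}$$

**Proof.** Expand $R=\sum_{j\le\ell}c_jP_{N+1,j}$ and let $\Delta=R_+-R$. By (7), $\sqrt v\,\Delta=\sum_jc_j\sqrt{j/(N+1)}\,P_{N,j-1}$. Hence
$$v\|\Delta\|^2\le s\sum_jc_j^2=s\{(1-q)\|R\|^2+q\|R_+\|^2\}.$$
Substituting this in $2RR_+=R^2+R_+^2-\Delta^2$ gives (12). It also implies $\|\Delta\|\le\sqrt{s/v}\,(\|S\|+\|\Delta\|/2)$. Together with $RR_+=S^2-\Delta^2/4$, this gives (13). □

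**Lemma 3** (A forced root). *If $1\le r\le N$, $t\ge1$ and $\lceil r/2\rceil>Nq$, then $M^q_{N,r}(t)\le\frac t{Nq}M^q_{N-1,r-1}(t-1)$.*

**Proof.** Let $j=\lceil r/2\rceil$. The generating function gives $P_j(1)/P_j(0)=1-j/(Nq)<0$, so $P_j$ has a root $z\in(0,1)$. Put $Q(u)=P_j(u)/(u-z)$. By orthogonality,
$$\mathbb E[(X-1)Q(X)^2]=(z-1)\|Q\|^2<0.$$
The polynomial $(u-1)Q(u)^2$ has degree at most $r$ and is nonnegative at every count except zero. Thus $w_0>0$ for all $w\in\Pi_{N,r}(q)$.

If $w$ maximises $w_t$ and $\pi$ solves (10), then $w_t\pi(t)=1=\sum_uw_u\pi(u)$, which forces $\pi(0)=0$. Write $\pi(u)=\frac u{Nq}\tilde\pi(u-1)$. Then $\tilde\pi$ is feasible in (10) for $(N-1,r-1)$. □

**The parameters in (5).** Let $q=L$. The function $\kappa_q$ increases on $(q,1)$ and stays below $1-q$. If $q<1/2$, then $\kappa_q(4v)=q$. So the second case in the definition of $\theta_L$ occurs exactly when $q<1/2$ and $p_0>4v$. In that case, as $\theta$ runs from $2q$ to $\theta_L$, we have $\kappa'=q$ while $x'$ decreases from $p_0$ to $4v$. In the first case $\iota=0$ for all $\theta$. In both cases $\theta_L<1$, $q<x'\le p_0$, and
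$$\kappa'-\kappa_q(x')\ \text{ has the sign of }\ \theta-\theta_L.\tag{14}$$

Call a sequence of pairs $(N,r)$ *regular* if $N\to\infty$, the ratio $h=\min\{r,N\}/N$ tends to a limit $\theta$, and $r$ is constant or tends to infinity. Every sequence with $N\to\infty$ has a regular subsequence. Write $\mathcal I_a=\{t\in\mathbb Z:|t-Np_0|\le aN^{2/3}\}$.

**Proposition 1** (One term suffices). *Let $q=L$. Along a regular sequence one can choose $(i,k)$ with $i+2k\le r$ so that*
$$H_n(t)=\frac{(t)_i}{(n)_iq^i}K_{n-i,k}(t-i)$$
*has the following properties. They hold for each fixed $m$, all large $N$, and uniformly over $N\le n\le N+m$ and $t\in\mathcal I_3$. The constants $C,\delta_0,\delta_1$ do not depend on $m$.*

*(a) $M^q_{N,r}(t)\le e^{Ch}H_N(t)$. If $\theta=0$, then $k=\lfloor r/2\rfloor$ and $i=r-2k$, and $e^{Ch}$ can be replaced by $1+(1+o(1))k/(4vN)$.*

*(b) $\log\{H_{n+1}(t+\xi)/H_n(t)\}=h\{\delta_\xi+o(1)\}$, where $\delta_1>\delta_0$ and $p_0\delta_1+(1-p_0)\delta_0>0$.*

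*(c) If $\theta=0$, there is a nondecreasing function $g_n\ge0$, with mean at most one throughout $\Pi_{n,r}(q)$, such that $H_n\le e^{Ch}g_n$ on $\mathcal I_3$. If $\theta>0$, then $w([t,n])\le C/H_n(t)$ for all $w\in\Pi_{n,r}(q)$.*

*(d) $N^{-1}\log H_N(t)\to J_L(\theta)$. If $\theta>\theta_L$, then $b_{N,q}(t)H_N(t)\ge1/C$.*

**Proof.** Choose $i$ as follows.

- If $\theta=0$, let $i\in\{0,1\}$ have the parity of $r$.
- If $0<\theta\le\theta_L$, let $i\ge0$ be the least integer with $\lceil(r-i)/2\rceil\le q(N-i)$.
- If $\theta>\theta_L$, let $i=\lfloor\iota N\rfloor$.

Set $k=\lfloor(\min\{r,N\}-i)/2\rfloor$. In the middle case, $i=(r-2qN)_+/(1-2q)+O(1)$ if $q<1/2$. If $q\ge1/2$, then $i=0$ for large $N$, because $\theta/2<1-q\le q$. So in all cases $i/N\to\iota$, $(t-i)/(n-i)\to x'$ and $k/(n-i)\to\kappa'$, and Lemma 1 applies to the kernel in $H_n$.

(d) We have $b_N(t)H_N(t)=b_{N-i}(t-i)K_{N-i,k}(t-i)$. Apply Stirling's formula, Lemma 1(c) and (d), and (14).

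(a) For $\theta>\theta_L$, combine (3) with (d).

For $0<\theta\le\theta_L$, apply Lemma 3 $i$ times. This extracts the prefactor of $H_N$ and leaves $M^q_{N',r'}(t')$, where $(N',r',t')=(N-i,r-i,t-i)$. Express the latter by (11), and let $\ell=\deg R$. We have $\ell\le k\le qN'$, and $\ell=k-1$ when $j_0+j_1=2$. In every case $s=\ell/(N'-j_0-j_1+1)\le q$. Also $s\to\kappa'\le\kappa_q(x')<1-q$. Hence (12) gives $\|R_+\|^2\le C\,\mathbb E[RR_+]$. With $u=t'-j_0$ and $K=K_{N'-j_0-j_1,k}$,
$$R(u)R(u+1)=R_+(u-1)R_+(u)\le\sqrt{K(u-1)K(u)}\,\|R_+\|^2\le CK_{N',k}(t')\,\mathbb E[RR_+].$$
The first factor in (11) is bounded. Since $h\to\theta>0$, this proves (a).

For $\theta=0$, use $RR_+\le S^2$ and (13). They bound the second factor of (11) by
$$\{1+(1+o(1))k/(4vN)\}\,K_{N-j_0-j_1,\deg R}(t-j_0).$$
If $r$ is even, the choice $(j_0,j_1)=(0,0)$ gives the claimed bound, and $(1,1)$ gives $O(h)H_N(t)$ by Lemma 1(a) and (b). If $r$ is odd, $(1,0)$ gives the claimed bound. The choice $(0,1)$ gives $H_N(t)$ times a factor tending to $q(1-p_0)/\{p_0(1-q)\}<1$.

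(b) The kernel contributes $\frac k{n-i}\{\gamma_\xi+o(1)\}$, and $k/\{(n-i)h\}$ has a positive limit. Since $p_0\ge x'$ and $\gamma_1>\gamma_0$, we have $p_0\gamma_1+(1-p_0)\gamma_0>0$. The prefactor contributes
$$\log\Big(1-\frac i{n+1}\Big)-\xi\log\Big(1-\frac i{t+1}\Big).$$
After division by $h$, this tends to $(\xi/p_0-1)\lim(i/r)$ if $\theta=0$, and to $\{\log(1-\iota)-\xi\log(1-\iota/p_0)\}/\theta$ otherwise. Both limits are nondecreasing in $\xi$. Both have nonnegative mean under $\mathrm{Bern}(p_0)$, the second because $(1-\iota/p_0)^{p_0}\le1-\iota$.

(c) For $\theta=0$, the polynomial $\pi(u)=(u/(nq))^iP_{n-i,k}(u-i)^2$ is nonnegative at all counts, has degree $r$ and has mean one. By Lemma 1(b), we may take $g_n(u)=\pi(u)\mathbf 1\{u\ge\min\mathcal I_3\}$.

For $\theta>0$, we use the Chebyshev–Markov–Stieltjes inequality (Akhiezer, 1965, Section 2.5; Benjamini et al., 2012, Theorem 7). It states that a law $w'$ sharing its first $2k$ moments with $b_{n'}$, where $k<n'$, satisfies
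$$w'([u,\infty))\le b_{n'}((u,\infty))+1/K_{n',k}(u).$$
Apply it with $n'=n-i$, $u=t-i$ and $w'_j=(j+i)_iw_{j+i}/\{(n)_iq^i\}$, which lies in $\Pi_{n-i,r-i}(q)$. Since $x'>q$, the binomial masses decay geometrically beyond $u$. So $b_{n'}((u,\infty))\le Cb_{n'}(u)\le C/K_{n',k}(u)$. Finally, $w([t,n])\le\frac{(n)_iq^i}{(t)_i}w'([u,\infty))$. □

**Shape of $J_L$.** Continuity is clear from (5). By (14) and Lemma 1(d), $J_L(\theta)=D(p_0\|L)$ exactly when $\theta\ge\theta_L$. Now let $\theta<\tilde\theta\le\theta_L$. At order $\lfloor\tilde\theta N\rfloor$, take the term of (2) with $i=\lfloor\iota(\theta)N\rfloor$ and $k$ maximal. Its exponent exceeds $J_L(\theta)$, because $I_L(\cdot,x')$ increases strictly below $\kappa_L(x')$. By (3) and Proposition 1, that exponent is at most $J_L(\tilde\theta)$. So $J_L$ is strictly increasing on $[0,\theta_L]$.

## C FROM ATOMS TO VALID RULES

Write $H_n^L$ for the function in Proposition 1 and $H_n^U$ for its mirror image at $U$. From now on, $H_n=\min\{H_n^L,H_n^U\}$.

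**Proposition 2** (Transfer). *Take a regular sequence, arbitrary levels $\alpha$ along it, and either choice of $\sigma$. Suppose that, for some constant $B$,*
$$\mathbb E\big[\sigma\big(e^{Bh}\alpha M_{N,r}(T_N)\big);\,T_N\in\mathcal I_1\big]\ge\rho-N^{-2}.\tag{15}$$
*Then there is a fixed $m$ such that the following hold at $n=N+m$ for all large $N$.*

*(a) $\mathbb E\,\sigma(\alpha\Lambda_{n,r}(T_n))\ge\rho$.*

*(b) Some valid rule on $n$ outcomes is supported in $\mathcal I_2$ and has retention at least $\rho$. It can be a half-line gate if $\sigma$ is the indicator or if $\theta>0$.*

**Proof.** The constants $c,C,C_1,B_1,B_2$ below do not depend on $m$. Comparing both $H_n^q(t)$ and $H_n^q(t+1)$ with $H_{n+1}^q(t+1)$ in Proposition 1(b) gives, on $\mathcal I_2$,
$$e^{ch}\le\frac{H_n^L(t+1)}{H_n^L(t)}\le e^{C_1h},\qquad e^{ch}\le\frac{H_n^U(t)}{H_n^U(t+1)}\le e^{C_1h}.\tag{16}$$

*Step 1: removing the deficit.* By Proposition 1(a), there is $B_1$ such that $u(t)=e^{B_1h}\alpha H_N(t)$ satisfies $\mathbb E[\sigma(u(T_N));T_N\in\mathcal I_1]\ge\rho-N^{-2}$.

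Suppose this expectation is below $\rho$. By Chebyshev's inequality, within $C\sqrt N$ of $Np_0$ there is a count with $\sigma(u)\ge\rho/2$ and a count with $\sigma(u)\le(1+\rho)/2$. By (16), some count $t$ between them has
$$u(t)\in[e^{-C_1}\rho/2,\ (1+\rho)/2]\quad\text{(randomised case)},\qquad u(t)\in[e^{-C_1h},1)\quad\text{(deterministic case)}.$$
Multiplying $u$ by $e^{C_1h}$ raises $\sigma(u(t))$ by at least $c/N$. Since $b_{N,p_0}(t)\ge c/\sqrt N$, the expectation gains more than $N^{-2}$. In either case, with $B_2=B_1+C_1$,
$$\mathbb E\big[\sigma\big(e^{B_2h}\alpha H_N(T_N)\big);\,T_N\in\mathcal I_1\big]\ge\rho.\tag{17}$$

*Step 2: adding $m$ observations.* Ratios of neighbouring values of $b_{N,p_0}$ tend to one uniformly on $\mathcal I_3$. Conditioning on the last $m$ trials therefore gives, for each fixed integer $l$ and uniformly in $t\in\mathcal I_2$,
$$\mathbb P(T_{N+m}\ge t+l)-\mathbb P(T_N\ge t)=b_{N,p_0}(t)\{mp_0-l+o(1)\}.$$
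For large $N$ this is positive at $l_-=\lceil mp_0\rceil-1$ and negative at $l_+=\lfloor mp_0\rfloor+1$. Couple $T_N$ and $T_{N+m}$ through a common quantile. Whenever $T_N\in\mathcal I_1$, the increment $l=T_{N+m}-T_N$ then lies in $[l_-,l_+]$. Thus $0\le l\le m$ and $|l-mp_0|\le1$.

Applying Proposition 1(b) $m$ times gives
$$\log\frac{H^L_{N+m}(T_N+l)}{H^L_N(T_N)}=h\{l\delta_1+(m-l)\delta_0+o(1)\}\ge h(cm-C).$$
The same lower bound holds at $U$. So for any prescribed $B_3\ge0$, we can fix $m$ so large that (17) implies, with $n=N+m$ and $\alpha'=e^{-B_3h}\alpha$,
$$\mathbb E\big[\sigma(\alpha'H_n(T_n));\,T_n\in\mathcal I_2\big]\ge\rho.\tag{18}$$
Since $H_n\le\Lambda_{n,r}$, this proves (a).

*Step 3: a valid rule when $\theta=0$.* Take $\phi=\sigma(\alpha'H_n)\mathbf 1_{\mathcal I_2}$, whose retention is at least $\rho$ by (18). Since $\sigma(u)\le u$, Proposition 1(c) gives $\phi\le\alpha g_n$ once $B_3\ge C$. Coupling gives validity for $p\le L$, and the mirror argument covers $p\ge U$. If $\sigma$ is the indicator, the support of $\phi$ is an interval by (16). The monotone majorants show that it is a half-line gate.

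*Step 4: a valid rule when $\theta>0$.* Let $f=\min\{1,\alpha'H_n\}\mathbf 1_{\mathcal I_2}$ and $b=b_{n,p_0}$. For either $\sigma$, (18) gives $\sum_tb(t)f(t)\ge\rho$. For a small constant $\eta\in(0,\rho)$, the set $\{f\ge\eta\}$ is therefore nonempty, and by (16) it is an interval $[t_1,t_2]$.

Suppose $t_1>\min\mathcal I_2$. As $H^U_n$ is decreasing, we must have $\alpha'H_n^L(t_1-1)<\eta$. Since $h\to\theta>0$, (16) gives $f(t_1-l)\le C\eta e^{-cl}$ for all $l\ge0$. Within $\mathcal I_2$ we also have $b(t_1-l)\le e^{cl/2}b(t_1)$ for large $N$. For $\eta$ small enough, independently of $m$ and $B_3$,
$$\sum_{t<t_1}b(t)f(t)\le C\eta\,b(t_1)\le\tfrac12b(t_1)\{1-f(t_1)\}.$$
If $t_1=\min\mathcal I_2$, the sum is zero and the outer inequality is trivial. Adding the mirror inequality at $t_2$ gives
$$\mathbb P(t_1\le T_n\le t_2)\ge\sum_tb(t)f(t)\ge\rho.$$

By Proposition 1(c), each $w\in\Pi_{n,r}(L)$ has $w([t_1,n])\le C/H_n^L(t_1)\le C\alpha'/\eta$. This is at most $\alpha$ for large $B_3$. The same holds at $U$, so $[t_1,t_2]$ is a half-line gate. □

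**Proof of Theorem 1 and Corollary 1.** Fix $\sigma$. Let $\underline N$ be the least $N$ with $\mathbb E\sigma(\alpha M_{N,r}(T_N))\ge\rho$. Let $\overline N$ be the least $N$ at which both of the following hold:

- $\mathbb E\sigma(\alpha\Lambda_{N,r}(T_N))\ge\rho$;
- some valid rule supported in $(NL,NU)$ has retention at least $\rho$, and it is a half-line gate if $\sigma$ is the indicator.

By (1) and (3), both sample sizes compared in Theorem 1 lie in $[\underline N,\overline N]$, and the $N$ in Corollary 1 is at least $\underline N$. It therefore suffices to bound $\overline N-\underline N$ uniformly in $(r,\alpha)$.

By Chebyshev's inequality, the gate $\mathcal I_1$ has half-line errors $O(1/N)$ and retention tending to one. The term $(i,k)=(0,1)$ in (2) gives $\Lambda_{N,r}\ge cN$ on $\mathcal I_1$. So $\overline N$ is bounded uniformly in $r$ when $\alpha$ is bounded away from zero.

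Suppose that $\overline N-\underline N\to\infty$ along some sequence of pairs $(r,\alpha)$. Then $\alpha\to0$. By (3), $\rho\le\alpha\min\{L,1-L\}^{-\underline N}$, so $\underline N\to\infty$. Pass to a subsequence on which $(\underline N,r)$ is regular. Hoeffding's inequality gives $\mathbb P(T_N\notin\mathcal I_1)\le2e^{-2N^{1/3}}$, so (15) holds at $N=\underline N$ with $B=0$. Proposition 2 yields $\overline N\le\underline N+m$ eventually, a contradiction. □

## D FIXED AND GROWING ORDERS

**Proof of Theorem 2.** For fixed $j$ and $q=L$, (8) gives $y_j=t/N-L+O(1/N)$. Hence, on $\mathcal I_1$,
$$H_N^L(t)=\Big(\frac t{NL}\Big)^i\frac1{k!}\Big(\frac{(t-NL)^2}{NL(1-L)}\Big)^k\{1+O(1/N)\}.$$
With $Z=(t-Np_0)/\sqrt{Np_0(1-p_0)}$, this and its mirror image become
$$H_N^q(t)=\Big(\frac N{A_q}\Big)^k\exp\Big\{\pm\frac{ks_qZ}{\sqrt N}+O\Big(\frac{1+Z^2}N\Big)\Big\},\tag{19}$$
with the plus sign at $L$. By (3) and Proposition 1(a), $\Lambda^q_{N,r}$ has the same expansion. In particular, $\alpha\Lambda_{N,r}=\rho(N/n_\alpha)^k(1+o(1))$ on $\mathcal I_1$. Thus $\widehat N_r\sim n_\alpha$, and $N_r^\star\sim n_\alpha$ by Theorem 1. In what follows, counts outside $\mathcal I_1$ contribute less than any power of $1/N$.

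(a) By symmetry take $q=L$, and let $N\sim n_\alpha$. By (1) and Proposition 1(a), every valid rule has retention at most
$$\alpha\,\mathbb EH_N^L(T_N)\,\Big\{1+\frac{k+o(1)}{4vN}\Big\}.\tag{20}$$

For a matching rule, let $\mathbf e(t)$ be the unit vector proportional to $(P_{N-i,j}(t-i))_{j\le k}$. By Lemma 1(b), on $\mathcal I_1$ its last coordinate is $1-O(1/N)$, the preceding one is $(1+o(1))\sqrt{k\beta_L/N}$, and the others are $O(1/N)$. With $t_0=\lfloor Np_0\rfloor$ we get $\|\mathbf e(t)-\mathbf e(t_0)\|^2=o(1/N)$. The polynomial
$$\pi(t)=\Big(\frac t{NL}\Big)^i\Big\{\sum_{j\le k}\mathbf e_j(t_0)P_{N-i,j}(t-i)\Big\}^2$$
is nonnegative at all counts, has degree $r$, has mean one under $b_{N,L}$, and is nondecreasing for $t\ge\min\mathcal I_1$. On $\mathcal I_1$,
$$\pi(t)=H_N^L(t)\langle\mathbf e(t),\mathbf e(t_0)\rangle^2=H_N^L(t)\{1-o(1/N)\}.$$
So $\phi=\alpha\pi\mathbf 1_{\mathcal I_1}$ takes values at most $\rho+o(1)<1$. It is valid for $p\le L$ by coupling. Since $A_L>A_U$, (19) gives $\pi\le e^{-Ch}H_N^U$ on $\mathcal I_1$, so Proposition 1(c) makes it valid for $p\ge U$. Its retention is
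$$\alpha\,\mathbb EH_N^L(T_N)\{1-o(1/N)\}.\tag{21}$$

It remains to compute the expectation. Under $\xi\sim\mathrm{Bern}(p_0)$, we have $(\mathbb E\chi_\xi)^2=1/\beta_L$ and $\tau:=\mathbb E\chi_\xi^2=1+(1-2L)(p_0-L)/v$. The generating function expresses $\binom Nj^{1/2}P_{N,j}$ as a sum of products of $\chi$ over subsets of size $j$. Grouping pairs of subsets by the size $l$ of their intersection gives
$$\mathbb EP_{N,j}(T_N)^2=\sum_{l=0}^j\binom jl\binom{N-j}{j-l}\tau^l\beta_L^{\,l-j}.$$
Keeping the terms of order $N^k$ and $N^{k-1}$,
$$\mathbb EK_{N,k}(T_N)=\frac{(N/\beta_L)^k}{k!}\Big\{1+\frac kN\Big(k\tau\beta_L+\beta_L-\frac{3k-1}2\Big)+O(N^{-2})\Big\}.$$
Since $\mathbb EH_N^L(T_N)=(p_0/L)^i\,\mathbb EK_{N-i,k}(T_{N-i})$, we obtain
$$\alpha\,\mathbb EH_N^L(T_N)=\rho\Big(\frac{N+c_L+o(1)}{n_\alpha}\Big)^k .$$
By (20), retention $\rho$ requires $N+c_L+1/(4v)+o(1)\ge n_\alpha$. By (21), $N+c_L-o(1)\ge n_\alpha$ suffices. Rounding up proves (a).

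(b) For $N\sim n_\alpha$, the cap at one is inactive on $\mathcal I_1$, and (19) gives
$$\mathbb E\min\{1,\alpha\Lambda_{N,r}(T_N)\}=\rho\Big(\frac N{n_\alpha}\Big)^k\Big\{1+\frac k{\sqrt N}\mathbb E\min\{s_LZ,-s_UZ\}+O(1/N)\Big\}.$$
As $\mathbb EZ=0$, the inner expectation is $-(s_L+s_U)\mathbb E|Z|/2$. De Moivre's formula for the binomial mean deviation and Stirling's formula give $\mathbb E|Z|=\sqrt{2/\pi}+O(N^{-1/2})$. Solve for $N$ and apply Theorem 1.

(c) Put $\zeta_N=\sqrt N\log(N/\bar n_\alpha)$. By (19), $\mathbb P(\alpha\Lambda_{N,r}(T_N)\ge1)\to0$ if $\zeta_N\to-\infty$. Suppose $\zeta_N$ is bounded. A boundary that is not binding then satisfies $\alpha\Lambda^q_{N,r}\ge1$ throughout $\mathcal I_1$. At a binding boundary the condition reads
$$\zeta_N\pm s_qZ+O\big((1+Z^2)/\sqrt N\big)\ge0 .$$
Since $|Z|=O(N^{1/6})$ on $\mathcal I_1$, this is the condition $\pm Z\ge-\zeta_N/s_q$ up to an error $O(N^{-1/2})$ in the endpoint. By the Berry–Esseen theorem, the probability is $\Psi(\zeta_N)+O(N^{-1/2})$, where $\Psi$ is the positive part of the left side of the equation defining $\zeta$. The function $\Psi$ is nondecreasing and $\Psi'(\zeta)>0$. So the first $N$ at which the probability reaches $\rho$ has $\zeta_N=\zeta+O(N^{-1/2})$. This means $\widehat N_r^{\det}=\bar n_\alpha+\zeta\sqrt{\bar n_\alpha}+O(1)$, and Theorem 1 completes the proof. □

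**Proof of Theorem 3.** It is enough to argue along regular subsequences.

(a) Here $A$ is of order $k$ and $(\rho/\alpha)^{1/k}\to\infty$, so $n_\alpha/r\to\infty$. Fix $a>0$ and take $N=\lfloor an_\alpha\rfloor$, which gives $\theta=0$. Lemma 1(b) and Proposition 1(a) yield $\alpha M_{N,r}=\rho\{a+o(1)\}^k$ on $\mathcal I_1$. If $a<1$, then (1) rules out retention $\rho$ at $N$, and monotonicity gives $N_r^\star>N$. If $a>1$, then (15) holds and $N_r^\star\le N+O(1)$.

For the other parts we use $N_\infty^\star\sim\log(1/\alpha)/D$. The lower bound follows from (1), since $M_{N,\infty}=e^{N(D+o(1))}$ on $\mathcal I_1$. The upper bound follows from Chernoff's inequality for the gate $\mathcal I_1$.

(b) Always $N_r^\star\ge N_\infty^\star$. If the claim fails, then along a subsequence $N=N_r^\star\sim\log(1/\alpha)/D$, so $\theta=\lambda D<\theta^\star$. Proposition 1 gives, on $\mathcal I_1$,
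$$\alpha M_{N,r}=\exp\big[N\{\min(J_L(\theta),J_U(\theta))-D+o(1)\}\big]\to0 .$$
By (1), retention tends to zero, a contradiction.

(c) Take $N=N_\infty^\star$. Then $\theta=\min\{1,\lambda D\}>\theta^\star$, since $\theta^\star\le\max\{\theta_L,\theta_U\}<1$. If $D(p_0\|q)=D$, then $\theta>\theta_q$, and Proposition 1(d) gives $CM^q_{N,r}\ge M^q_{N,\infty}$ on $\mathcal I_1$. If $D(p_0\|q)>D$, the shape of $J_q$ gives $J_q(\theta)>D$, so $\alpha M^q_{N,r}\to\infty$ uniformly on $\mathcal I_1$. Hence
$$\min\{1,C\alpha M_{N,r}\}\ge\min\{1,\alpha M_{N,\infty}\}\quad\text{on }\mathcal I_1 .$$
Applying (1) to an optimal independent rule shows that (15) holds. Since $\theta>0$, Proposition 2 supplies a half-line gate with retention at least $\rho$ on $N_\infty^\star+O(1)$ outcomes. □

## E CLAIM-STATUS LEDGER

- Theorems 1 to 3 and Corollary 1 are proved above without numerical computation. The external inputs are the facts quoted in Section 2.1, classical Krawtchouk identities, the Chebyshev–Markov–Stieltjes inequality and standard binomial estimates.
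- The certified sample sizes in Sections 5 and 7 are taken from Anonymous (2027). They serve as comparisons and enter no proof.
- Theorem 3 makes no claim at $\lambda=\lambda^\star$. Theorem 1 does apply there.
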